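# Level Set Estimation with Nested Projections: A Short Proof of the Regret Bound for a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the cumulative regret bound of Senadeera, Rana, Gupta and Venkatesh for level set estimation with the ambiguity acquisition function. The Gaussian process uses one fixed kernel, possibly warped, that is continuous and bounded by one. The target function lies in its reproducing kernel Hilbert space, and the noise is Gaussian or conditionally sub-Gaussian. We add one orthogonal direction for each observation, so that the posterior is described by nested projections. The prediction error is then an inner product with an ordinary martingale, and no self-normalised inequality is needed. The bound is recovered with its original constants at every noise level, and it also holds with a smaller exploration parameter. A polylogarithmic bound on the maximum information gain of a fixed warped kernel is included. Refitting the kernel during the run is not covered.

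**Keywords:** Level set estimation · Gaussian processes · Regret bounds

## 1 Introduction

An engineer often needs many designs that achieve a prescribed performance, so that cost or ease of manufacture can decide between them. When every trial is an expensive simulation, most trials should land near the prescribed level. Cumulative regret measures this by adding up the distances between the sampled function values and that level.

Senadeera et al. [16, Theorem 2] bound this regret for the ambiguity acquisition function on a continuous domain. The hard part of such a bound is a confidence band for the Gaussian process (GP) posterior that remains valid when each sample depends on earlier noise. The usual proofs of the band carry two burdens: 1) the noise is measured in a random norm that changes at every iteration, which calls for a self-normalised inequality, and 2) separate matrix or operator identities are needed to turn that norm into a pointwise error and relate it to the information gain.

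We remove the first burden and reduce the second to Gram–Schmidt orthogonalisation. After each observation is given its own noise direction, the posterior standard deviation is the length of a residual vector. This residual is orthogonal to all earlier observations. Each noise direction can therefore be replaced by its projection *at the time of sampling*, and these projections form an ordinary martingale. A Chernoff bound, proved below in a few lines, then gives the band.

For a fixed continuous kernel bounded by one, a target in its reproducing kernel Hilbert space (RKHS) and sub-Gaussian noise, this proves the regret bound of [16] with unchanged constants. It also allows the term $300\gamma_t\log^3(t/\delta)$ in the exploration parameter to be lowered to $16\gamma_t\log(t/\delta)$.

### 1.1 Related Work

The ambiguity rule of Gotovos et al. [8] descends from the straddle heuristic [3]. The exploration parameter in [16] is that of Srinivas et al. [17, Theorem 6]. Following Dani et al. [6], they prove a confidence band for bounded noise using Freedman's inequality and an induction over time. The proof in [16] is deferred to a supplement, which we have not seen. Our passage from the band to the regret is the standard argument of [17].

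Shorter proofs of the band use the method of mixtures [1, 2, 5, 7, 19]. They integrate an exponential supermartingale against a Gaussian measure, evaluate the integral, and convert the resulting ellipsoid to a pointwise bound. Another route combines a scalar supermartingale with a regret bound for online regression [4]. The mixture radius is sharper than ours when the information gain is large. However, its square contains an additive multiple of $\log(1/\delta)$, which the parameter of [16] need not dominate when the information gain is small.

The closest argument is that of Martinez-Taboada et al. [12]. They whiten the noise with the inverse square root of the regularised covariance operator, and combine operator monotonicity with an inequality of Pinelis [15] for the hyperbolic cosine of a norm. Mayo [13, Lemma 6] turns a recursion with predictable contractions into an ordinary martingale by unitary dilation. In our proof the contractions are already nested projections. The martingale can be written down directly, without whitening or dilation.

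Treating noisy regression as interpolation in a larger space is classical; see Kanagawa et al. [11]. The concentration inequality in Lemma 2 is also classical in substance. Its potential comes from [15], and reducing a Hilbert space martingale to low dimension goes back to Kallenberg and Sztencel [10]. Our contribution is the projection step in Lemma 1, which connects these ideas, and the short proof that results.

### 1.2 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact and nonempty. Fix a continuous positive semi-definite kernel $k$ with $k(x,x)\le1$, and a function $f$ in its RKHS $\mathcal H_k$. At iteration $t$ we choose $x_t$ and observe
$$y_t=f(x_t)+\sigma\xi_t,\qquad \sigma>0.$$
For some filtration $(\mathcal F_t)$, the point $x_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and
$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$
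This includes the $\mathcal N(0,\sigma^2)$ noise of [16] and the centred noise bounded by $\sigma$ of [17].

Given a level $h\in\mathbb R$, let $x^*$ minimise $|f(x)-h|$ over $\mathcal X$. The cumulative regret is
$$R_T=\sum_{t=1}^T|f(x_t)-h|.$$

Theorem 2 of [16] is stated with a single RKHS norm, for what its authors call the true length scale. Accordingly, $k$ is fixed before sampling starts. When $k$ is warped, our $\gamma_t$ below is their $\gamma_t^w$. Their Algorithm 1 also re-estimates the warp at every iteration, and we make no claim about that procedure.

### 1.3 Background

**Gaussian Processes.** Write $K_t=[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$. With $\alpha=(K_t+\sigma^2I)^{-1}\mathbf k_t(x)$, the posterior mean and variance are
$$\mu_t(x)=\alpha^\top\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\alpha^\top\mathbf k_t(x).$$
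Here $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. We abbreviate $v_t=\sigma_{t-1}^2(x_t)\in[0,1]$. The maximum information gain is
$$\gamma_t=\max_{x_1,\dots,x_t\in\mathcal X}\tfrac12\log\det(I+\sigma^{-2}K_t),\qquad\gamma_0=0.$$

**Level Set Estimation Algorithm.** Given exploration parameters $\beta_t$, the ambiguity rule selects
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}a_t(x),\qquad a_t(x)=-|\mu_{t-1}(x)-h|+\sqrt{\beta_t}\,\sigma_{t-1}(x),\tag{2}$$
with ties broken measurably.

**Input Warping.** The warp of [16] is built from the mean $\mu^o$ and standard deviation $\sigma^o$ of a pilot GP. We take the pilot to be fixed, with a squared exponential kernel, finitely many observations and positive noise variance. For positive constants $\epsilon,\beta$ and positive vectors $\boldsymbol l_0,\boldsymbol l_1\in\mathbb R^d$, the length scale is
$$\boldsymbol l(x)=\boldsymbol l_0\log\left(1+\left(\frac{|\mu^o(x)-h|+\epsilon}{\sqrt\beta\,\sigma^o(x)+\epsilon}\right)^2\right)+\boldsymbol l_1.\tag{3}$$
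Writing $l=\boldsymbol l(x)$ and $l'=\boldsymbol l(x')$, and using $i$ to index coordinates, the warped kernel is
$$k(x,x')=\sigma_f^2\prod_{i=1}^d\sqrt{\frac{2l_il_i'}{l_i^2+l_i'^2}}\exp\left(-\frac{2(x_i-x_i')^2}{l_i^2+l_i'^2}\right),\qquad 0<\sigma_f\le1.\tag{4}$$
It is continuous and positive semi-definite [14], with $k(x,x)=\sigma_f^2$. Only Theorem 3 uses this particular form.

## 2 Problem Setup and Proposed Proof

We first express the prediction error through a martingale, by a deterministic argument. We then bound the length of that martingale and deduce the guarantees.

### 2.1 Nested Projections

We work in the separable Hilbert space $\mathcal H_k\oplus\ell^2$. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, put $k_x=k(x,\cdot)$, and represent the $s$-th observation by
$$z_s=k_{x_s}+\sigma e_s.$$
Let $P_t$ project onto the orthogonal complement of $z_1,\dots,z_t$, with $P_0=I$. Define
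$$b_s=P_se_s,\qquad M_t=\sum_{s=1}^t\xi_sb_s.$$
The vector $b_s$ depends only on $x_1,\dots,x_s$, so it is known before $\xi_s$ is drawn.

**Lemma 1.** *For every sequence of points and noise values, every $t\ge0$ and every $x\in\mathcal X$,*
$$|f(x)-\mu_t(x)|\le\big(\|f\|_k+\|M_t\|\big)\,\sigma_t(x),\tag{5}$$
$$\sum_{s=1}^t\|b_s\|^2\le\sum_{s=1}^t\log(1+\sigma^{-2}v_s)=\log\det(I+\sigma^{-2}K_t)\le2\gamma_t.\tag{6}$$

*Proof.* The vectors $z_1,\dots,z_t$ have Gram matrix $K_t+\sigma^2I$, and their inner products with $k_x$ form $\mathbf k_t(x)$. Hence the residual $r=P_tk_x$ satisfies
$$r=k_x-\sum_{s\le t}\alpha_sz_s,\qquad\|r\|^2=\langle k_x,r\rangle=\sigma_t^2(x).$$
The vector $w=f+\sum_{s\le t}\xi_se_s$ has $\langle w,k_x\rangle=f(x)$ and $\langle w,z_s\rangle=y_s$ for $s\le t$. Thus $\langle w,r\rangle=f(x)-\mu_t(x)$.

For $s\le t$ we have $P_sr=r$, so $\langle e_s,r\rangle=\langle b_s,r\rangle$. Therefore
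$$f(x)-\mu_t(x)=\langle f+M_t,\,r\rangle,$$
and Cauchy–Schwarz gives (5).

For (6), apply Gram–Schmidt to the $z_s$. Since $e_s$ is orthogonal to $k_{x_s},z_1,\dots,z_{s-1}$, the $s$-th Gram–Schmidt vector is the orthogonal sum
$$q_s=P_{s-1}z_s=P_{s-1}k_{x_s}+\sigma e_s,\qquad\|q_s\|^2=v_s+\sigma^2.$$
The product of these squared lengths is the Gram determinant $\det(K_t+\sigma^2I)$, which gives the equality in (6). Finally, $b_s$ is $e_s$ with its component along $q_s$ removed, and $\langle e_s,q_s\rangle=\sigma$. So
$$\|b_s\|^2=1-\frac{\sigma^2}{\sigma^2+v_s}\le\log(1+\sigma^{-2}v_s),$$
by $1-1/u\le\log u$. ∎

The equality in (6) holds for all sequences of points, so it also shows that $\gamma_t$ is non-decreasing.

### 2.2 Martingale Concentration

It remains to bound $\|M_t\|$. The Azuma–Hoeffding argument does this once convexity has reduced each step to one dimension.

**Lemma 2.** *Assume (1). Let each $b_s$ be an $\mathcal F_{s-1}$-measurable vector in a separable Hilbert space, with $\sum_{s\le t}\|b_s\|^2\le V$ for a constant $V$. Then $M_t=\sum_{s\le t}\xi_sb_s$ satisfies*
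$$\mathbb P\big(\|M_t\|^2>2VL\big)\le2e^{-L}\qquad(L>0).$$

*Proof.* Assume $V>0$, as otherwise $M_t=0$. Given vectors $u,b$, choose $p\in[0,1]$ with $\langle u,b\rangle=(2p-1)\|u\|\|b\|$. For every real $\xi$,
$$\|u+\xi b\|^2=p\,(\|u\|+\xi\|b\|)^2+(1-p)(\|u\|-\xi\|b\|)^2.$$
The function $\cosh\sqrt z=\sum_nz^n/(2n)!$ is convex on $[0,\infty)$, so
$$\cosh\|u+\xi b\|\le p\cosh(\|u\|+\xi\|b\|)+(1-p)\cosh(\|u\|-\xi\|b\|).$$
Take $u=\lambda M_{s-1}$, $b=\lambda b_s$ and $\xi=\xi_s$, with $\lambda>0$. Given $\mathcal F_{s-1}$, the weight $p$ is fixed, and by (1) each cosh on the right has mean at most $e^{\|b\|^2/2}\cosh\|u\|$. Consequently
$$\cosh(\lambda\|M_s\|)\exp\Big(-\tfrac{\lambda^2}2\sum_{i\le s}\|b_i\|^2\Big)$$
is a supermartingale starting at $1$. It follows that $\mathbb Ee^{\lambda\|M_t\|}\le2e^{\lambda^2V/2}$. Markov's inequality with $\lambda=\sqrt{2L/V}$ finishes the proof. ∎

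### 2.3 Theoretical Guarantees

Theorem 1 combines the two lemmas into a confidence band. Theorem 2 is the regret bound of [16]. Theorem 3 bounds the information gain of the warped kernel, which makes the first term of the regret bound sublinear. The last two theorems are numbered as in [16].

We begin with the band, which holds for any sampling rule.

**Theorem 1.** *In the setting of Sect. 1.2, let $\delta\in(0,1/2)$ and suppose that*
$$\beta_t\ge2\|f\|_k^2+16\gamma_t\log(t/\delta)\qquad(t\ge1).\tag{7}$$
*With probability at least $1-2\delta$, for all $t\ge1$ and $x\in\mathcal X$,*
$$|f(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x).$$

*Proof.* By (6), Lemma 2 applies to $M_{t-1}$ with $V=2\gamma_t$. Take $L=2\log(t/\delta)$. Then $\|M_{t-1}\|^2\le8\gamma_t\log(t/\delta)$ for all $t$, except with probability at most
$$\sum_{t\ge1}2\delta^2/t^2\le4\delta^2\le2\delta.$$
On this event $(\|f\|_k+\|M_{t-1}\|)^2\le2\|f\|_k^2+2\|M_{t-1}\|^2\le\beta_t$. Now apply (5). ∎

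The regret bound follows by comparing each sample with $x^*$.

**Theorem 2.** *In the setting of Sect. 1.2 (a fixed kernel with $k(x,x)\le1$, $f\in\mathcal H_k$, and noise satisfying (1)), let $\delta\in(0,1)$ and run the ambiguity rule (2) with*
$$\beta_t=2\|f\|_k^2+300\gamma_t\log^3(t/\delta).$$
*With probability at least $1-2\delta$, for all $T\ge1$,*
$$R_T\le\sqrt{\frac{8T\beta_T\gamma_T}{\log(1+\sigma^{-2})}}+T\,|f(x^*)-h|.$$
*The same holds for every non-decreasing sequence $\beta_t$ satisfying (7).*

*Proof.* There is nothing to prove for $\delta\ge1/2$. For $\delta<1/2$, the displayed $\beta_t$ is non-decreasing and satisfies (7), because $300\log^22>16$. On the event of Theorem 1,
$$\begin{aligned}
|f(x_t)-h|&\le|\mu_{t-1}(x_t)-h|+\sqrt{\beta_tv_t}\\
&=-a_t(x_t)+2\sqrt{\beta_tv_t}\\
&\le-a_t(x^*)+2\sqrt{\beta_tv_t}\\
&\le|f(x^*)-h|+2\sqrt{\beta_tv_t}.
\end{aligned}$$
The first and last lines use the band at $x_t$ and $x^*$ respectively, and the third uses (2).

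Since $v_t\in[0,1]$, concavity gives $v_t\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v_t)$. By Cauchy–Schwarz and (6),
$$\sum_{t\le T}2\sqrt{\beta_tv_t}\le\sqrt{4T\beta_T\sum_{t\le T}v_t}\le\sqrt{\frac{8T\beta_T\gamma_T}{\log(1+\sigma^{-2})}}.$$
Summing the previous inequality over $t\le T$ completes the proof. ∎

Initial data cause no difficulty. They can be counted as the first iterations, and the same bound then applies to the regret of the remaining ones.

Theorem 2 is now fully proved. To turn it into an explicit rate, we need the growth of $\gamma_T$.

**Theorem 3.** *For the kernel (3)–(4) with a fixed pilot GP, $\gamma_T=\mathcal O((\log T)^{d+1})$. The implied constant may depend on the kernel, $\mathcal X$ and $\sigma$.*

*Proof.* See the supplementary material below.

Suppose that $f$ attains the level $h$, and fix $\delta$. For this kernel, Theorems 2 and 3 give $R_T=\mathcal O(\sqrt T(\log T)^{d+5/2})$ with the parameter of [16]. With equality in (7), they give $R_T=\mathcal O(\sqrt T(\log T)^{d+3/2})$. Each holds with probability at least $1-2\delta$. These rates include the growth of $\beta_T$, which the informal rate quoted after Theorem 3 of [16] leaves out.

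## 3 Conclusion

For a fixed bounded kernel, an RKHS target and sub-Gaussian noise, the regret bound for the ambiguity rule follows from Gram–Schmidt, Cauchy–Schwarz and a Chernoff bound. The key point is that the projections defining the posterior are nested, so the prediction error is controlled by an ordinary martingale. A warp that is refitted during the run changes the underlying Hilbert space and would need a further argument.

## Supplementary Material: Proof of Theorem 3

As in [9, 18], we split the Gram matrix into a low-rank part and a small remainder. Here the split comes from the classical Taylor approximation of an analytic kernel.

The functions $\mu^o$ and $(\sigma^o)^2$ are real analytic on $\mathbb R^d$. The latter is strictly positive. Indeed, for the pilot GP, the residual $r$ in Lemma 1 has a nonzero $\ell^2$ component unless $\alpha=0$, in which case $r=k_x\ne0$. Hence $\sigma^o$ is analytic too.

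Replacing $|\mu^o-h|$ in (3) by $\pm(\mu^o-h)$ gives two positive analytic length scales $\boldsymbol l^\pm$. At each point, $\boldsymbol l$ agrees with one of them, and we call this choice the sign of the point. According to the signs of $x$ and $x'$, the value $k(x,x')$ is therefore given by one of four real analytic functions. By compactness, there are $C,\rho>0$ such that all four extend holomorphically, with modulus at most $C$, to the polydisc of radius $2\rho$ about each point of $\mathcal X\times\mathcal X$.

Cover $\mathcal X$ by $N$ cubes of half-width $\rho$ centred in $\mathcal X$. On each cube, expand these functions in their first argument about the centre. By Cauchy's estimates, the term with multi-index $\nu$ has modulus at most $C2^{-|\nu|}$. Keeping the $n^d$ terms with all $\nu_i<n$ leaves an error of at most $C'2^{-n}$, where $C'=Cd2^d$.

Now take any $T\ge2$ points, and group the rows of $K_T$ by cube and sign. Within each of the at most $2N$ groups, the truncated rows lie in a space of dimension at most $n^d$. Thus
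$$K_T=A+E,\qquad\operatorname{rank}A\le2Nn^d,\qquad\|E\|_{\mathrm{op}}\le C'T2^{-n}.$$
Choose $n=\lceil2\log_2T\rceil$. The min–max principle, applied on $\ker A$, shows that all but at most $2Nn^d$ eigenvalues of $K_T$ are at most $C'/T$. Every eigenvalue is at most $\operatorname{tr}K_T\le T$. Therefore
$$\log\det(I+\sigma^{-2}K_T)\le2Nn^d\log(1+\sigma^{-2}T)+C'\sigma^{-2}=\mathcal O((\log T)^{d+1}),$$
uniformly over the chosen points. ∎
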